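\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,graphicx,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\ee}{\mathrm e}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tg}{\tilde\nabla}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FCC}{\mathrm{FCC}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\ALG}{\textsc{Coast}}

\title{Escaping Saddle Points in Heterogeneous Federated Learning\\ with Near-Optimal Communication and Gradient Complexity}
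\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much $n$ clients with arbitrarily heterogeneous data must upload to find an $\epsilon$-second-order stationary point in high dimension. With a $\mu$-compressor, the Power-EF method of Chen, Li and Chi uses $\tilde O\big(\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac{\mu n+1}{\mu^3\epsilon^{2.5}}\big)$ communication rounds and as many stochastic gradients per client. Under weaker assumptions, we give an algorithm, \ALG{}, that uses $\tilde O\big(\frac1{\mu\epsilon^{7/4}}\big)$ rounds and $\tilde O\big(\frac1{n\epsilon^3}+\frac1{\epsilon^{7/4}}\big)$ stochastic gradients per client. The gradient count does not depend on the compressor, and its leading term is optimal. In dimension $d$ the algorithm can be run with $\tilde O(d\epsilon^{-7/4})$ uploaded bits per client, and we prove a matching lower bound of $\Omega(d\epsilon^{-7/4}/\log(1/\epsilon))$ bits. The lower bound holds for randomized algorithms with arbitrary encodings, even with two clients, $2^{\sqrt d}$ exact gradient queries per client, and first-order stationarity as the goal.
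\end{abstract}

\section{Introduction}

Training a model across many devices consumes two resources: the gradients that the devices compute and the bits that they send. We study both in a system of one server and $n$ clients. Client $i$ draws samples from its own distribution $\mathcal W^{(i)}$, which defines a local objective $f_i$, and the common task is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
None of these functions is assumed to be convex.

\paragraph{Heterogeneous federated learning.} In federated learning the distributions $\mathcal W^{(i)}$ can be unrelated. A useful guarantee should therefore require neither uniformly bounded local gradients nor any similarity between them. It should also exclude strict saddle points, which a bound on $\nm{\nabla f}$ alone does not do.

\paragraph{Communication compression.} When $d$ is large, clients pass their uploads through a lossy compressor. Its quality is measured by a parameter $\mu\in(0,1]$. For example, keeping the $k$ largest coordinates gives $\mu=k/d$.

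\paragraph{Motivation.} \citet{power} showed that saddle points can be escaped under both heterogeneity and compression. Their bound has leading term $1/(n\epsilon^4)$, for gradients and for rounds alike. On one machine, $\tilde O(\epsilon^{-3})$ stochastic gradients suffice \citep{spider}, and so do $\tilde O(\epsilon^{-7/4})$ exact gradients \citep{jinagd}, but these rates come from different algorithms. The lower bounds for compressed training \citep{huang,he} do not cover objectives with a Lipschitz Hessian, and they restrict how messages are formed. This leaves the following question.
\begin{center}
\emph{How much communication does second-order stationarity require on heterogeneous data,\\ and can that amount be attained together with the optimal number of stochastic gradients?}
\end{center}

\subsection{Our contribution}

We answer both parts up to logarithmic factors. Table~\ref{tab} compares the rates.
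\begin{itemize}
\item \textbf{Second-order convergence:} \ALG{} finds an $\epsilon$-second-order stationary point in $\tilde O(\mu^{-1}\epsilon^{-7/4})$ rounds, with $\tilde O(n^{-1}\epsilon^{-3}+\epsilon^{-7/4})$ stochastic gradients per client. The speedup is linear up to $n\approx\epsilon^{-5/4}$ for every $\mu$, and the dimension enters only through logarithms.
\item \textbf{Weaker assumptions:} we need only second moments of the oracle and of the compressor, and $f$ may be unbounded above. Heterogeneity at the starting point costs one logarithm in the number of rounds.
\item \textbf{A matching lower bound in bits:} in high dimension, every algorithm with at most $2^{\sqrt d}$ queries per client makes some client upload $\tilde\Omega(d\epsilon^{-7/4})$ bits. This is our main technical result. It shows that no encoding substantially beats sending one full vector per step of an accelerated method.
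\end{itemize}

\begin{table}[ht]
\caption{Distributed stochastic methods with a $\mu$-compressor. Logarithms are omitted, and dots stand for terms of lower order in $1/\epsilon$. The first two rows do not assume a Lipschitz Hessian. In the last row, the gradient bound follows from \citet{reuse}, and the round bound is Corollary~\ref{cor:bits}, for messages of $\tilde O(\mu d)$ bits.}\label{tab}
\centering\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|}\hline
\bf Algorithm & \bf Gradients per client & \bf Communication rounds & \bf Guarantee\\\hline
NEOLITHIC \citep{huang} & $\frac1{n\epsilon^4}+\frac1{\mu\epsilon^2}$ & $\frac1{n\epsilon^4}+\frac1{\mu\epsilon^2}$ & 1st-order\\\hline
EF21-STORM \citep{ef21m} & $\frac1{n\epsilon^3}+\cdots$ & $\frac1{\mu\epsilon^2}$ or more & 1st-order\\\hline
Power-EF \citep{power} & $\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac{\mu n+1}{\mu^3\epsilon^{2.5}}$ & $\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac{\mu n+1}{\mu^3\epsilon^{2.5}}$ & 2nd-order\\\hline
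\ALG{} (Algorithm~\ref{alg}) & $\frac1{n\epsilon^3}+\frac1{\epsilon^{1.75}}$ & $\frac1{\mu\epsilon^{1.75}}$ & 2nd-order\\\hline\hline
Lower bound & $\frac1{n\epsilon^3}$ & $\frac1{\mu\epsilon^{1.75}}$ & \\\hline
\end{tabular}}
\end{table}

\subsection{Related works}

\paragraph{Communication compression.} The closest work is \citet{power}, which builds on the analysis of compressed SGD near saddle points by \citet{avd}. Like Power-EF, our method uses the repeated compression module of \citet{huang}. Variance reduction has been combined with compression for first-order guarantees by \citet{dasha} and \citet{ef21m}. \citet{murata} obtain distributed second-order guarantees through local steps, without compression.

\paragraph{Second-order convergence and acceleration.} The rate $\epsilon^{-7/4}$ goes back to \citet{agarwal} and \citet{carmon}. \citet{jinagd} attain it with perturbed momentum, and \citet{lilin} and \citet{marumo} with restarts. From \citet{marumo} we take the heavy-ball method with momentum parameter one and its analysis by trapezoidal and Jensen-type inequalities. Our gradient estimator places SVRG differences \citep{svrg} on top of a SARAH/SPIDER recursion \citep{sarah,spider}. Our escape argument adapts the coupling technique of \citet{jin}. What is new in the upper bound is that one compressed algorithm attains both rates.

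\paragraph{Lower bounds.} \citet{zhou} proved that deterministic methods need $\Omega(\epsilon^{-7/4})$ exact gradients, and \citet{zhang} extended this to randomized methods. Our hard function follows the architecture of \citet{zhang}: a stiff quadratic that is visible from the start, gated nonnegative forcing terms, and a fixed schedule for disclosing the stages. Their bound counts queries, so it says nothing about clients that can make $2^{\sqrt d}$ of them. For stochastic gradients, bounds of order $\epsilon^{-3}$ are due to \citet{arjevani} and, with arbitrary sample reuse, \citet{reuse}.

Splitting a chain between two machines is an idea of \citet{as}. The round lower bounds of \citet{huang} and \citet{he} use it with an adversarial sparsifier against zero-respecting or linear-span algorithms. Bit complexity was first studied by \citet{tl}, and bounds of order $d^2$ are known for linear-algebraic problems whose conditioning grows with $d$ \citep{dks,vww}. We need a cost of order $d$ for each step when the number of steps is much smaller than $d$. We obtain it from a continuous analogue of pointer chasing \citep{nw,fischer}.

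\subsection{Notation}

We write $\nm\cdot$ for the Euclidean or operator norm, $\nm\cdot_F$ for the Frobenius norm, and $\nm X_{L^2}=(\E\nm X^2)^{1/2}$. Projectors are orthogonal, and $P_S$ is the projector onto $S$. The map $\clip_s$ is the projection onto the ball of radius $s$ about the origin. The symbols $O,\Omega$ hide absolute constants, and $\tilde O,\tilde\Omega$ also hide polylogarithmic factors. When only $n,\mu,\epsilon,d$ are displayed, the other parameters are held fixed.

\section{Problem Formulation}

\subsection{Nonconvex finite-sum minimization}

Our conditions on \eqref{eq:prob} concern only the average $f$ and the starting point $x_0$.

\begin{ass}\label{ass:f}
$f(x_0)-\inf f\le\Delta$, the gradient $\nabla f$ is $L$-Lipschitz, and the Hessian $\nabla^2f$ is $\rho$-Lipschitz.
\end{ass}

We let $\Phi$ be any upper bound on $\frac1n\sum_i\nm{\nabla f_i(x_0)}^2$.

\subsection{Local stochastic gradient oracle}

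Client $i$ can draw independent samples $\omega\sim\mathcal W^{(i)}$ and evaluate a stochastic gradient $\tg f_i(x;\omega)$. Each evaluation is one query.

\begin{ass}\label{ass:o}
There are $\sigma,\tilde L>0$ such that, for all $x,x'$, we have $\E\tg f_i(x;\omega)=\nabla f_i(x)$ and
\[
\frac1n\sum_i\E\nm{\tg f_i(x;\omega)-\nabla f_i(x)}^2\le\sigma^2,\qquad
\frac1n\sum_i\E\nm{\tg f_i(x;\omega)-\tg f_i(x';\omega)}^2\le\tilde L^2\nm{x-x'}^2.
\]
\end{ass}

\citet{power} assume Lipschitz stochastic gradients with norm-subGaussian noise. This implies Assumption~\ref{ass:o}, up to a constant factor in $\sigma$. \ALG{} evaluates some samples at two points. Corollary~\ref{cor:cost} also covers oracles that allow only one evaluation per sample.

\subsection{Communication compression}

\begin{defi}
A random map $\mathcal C:\R^d\to\R^d$ is a $\mu$-compressor if $\E\nm{x-\mathcal C(x)}^2\le(1-\mu)\nm x^2$ for every $x$.
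\end{defi}

In one \emph{round}, each client uploads one output of $\mathcal C$, computed with fresh randomness. As in \citet{power}, broadcasts by the server are free. For the lower bound we allow any encoding.

\begin{defi}\label{def:bit}
In a \emph{finite-bit algorithm}, all parties share a random seed and see every uploaded bit. The seed and the earlier bits determine who uploads next, when the algorithm stops, and what it outputs. A client's queries and bits are arbitrary measurable functions of the seed, the earlier bits and its own earlier oracle answers.
\end{defi}

\section{Proposed Algorithm}

\subsection{Compressed gradient estimates}

The module $\FCC_p$ of \citet{huang} sends a vector $x$ in $p$ rounds. Starting from $\hat x_0=0$, the client uploads $\mathcal C(x-\hat x_j)$, and both sides add this message to $\hat x_j$ to obtain $\hat x_{j+1}$. The result $\FCC_p(x)=\hat x_p$ satisfies
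\begin{equation}\label{eq:fcc}
\E\nm{x-\FCC_p(x)}^2\le(1-\mu)^p\nm x^2.
\end{equation}
The server uses two calls, each with fresh samples $\omega_{ij}\sim\mathcal W^{(i)}$:
\begin{align*}
\Grad(x;b)&=\frac1n\sum_{i=1}^n\FCC_p\Big(\frac1b\sum_{j=1}^b\tg f_i(x;\omega_{ij})\Big),\\
\Diff(x,x';b)&=\frac1n\sum_{i=1}^n\FCC_p\Big(\frac1b\sum_{j=1}^b\big[\tg f_i(x;\omega_{ij})-\tg f_i(x';\omega_{ij})\big]\Big).
\end{align*}

\subsection{\ALG{}}

\begin{algorithm}[t]
\caption{\ALG{} (run by the server)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$ and the parameters in \eqref{eq:par}
\FOR{$m=0,\dots,M-1$}
\STATE $h_m\leftarrow\Grad(x_m;b_0)$ if $q$ divides $m$, and $h_m\leftarrow h_{m-1}+\Diff(x_m,x_{m-1};b_1)$ otherwise
\STATE draw $\xi\sim\mathcal N(0,\alpha^2a^2I/d)$; set $y_0\leftarrow x_m$ and $v_0\leftarrow0$
\FOR{$k=0,\dots,K-1$}
\STATE $g_k\leftarrow h_m+\xi+\Diff(y_k,x_m;b_2)$
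\STATE $v_{k+1}\leftarrow\clip_s(v_k-\eta g_k)$ and $y_{k+1}\leftarrow y_k+v_{k+1}$
\STATE if $\nm{v_{k+1}}=s$ or $k=K-1$, set $t\leftarrow k$ and leave the inner loop
\ENDFOR
\STATE $x_{m+1}\leftarrow y_t+\frac12v_{t+1}$ and $\bar x_m\leftarrow\frac1{t+1}\sum_{k=0}^ty_k$
\ENDFOR
\STATE \textbf{Output:} $\bar x_m$ for a uniformly random $m\in\{0,\dots,M-1\}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} runs $M$ epochs, each in three stages.
\begin{itemize}
\item \textbf{Update the anchor.} The vector $h_m$ tracks $\nabla f(x_m)$. It is recomputed from a large batch once every $q$ epochs.
\item \textbf{Coast.} The model starts at rest and moves without friction. One perturbation $\xi$ is held fixed for the whole epoch.
\item \textbf{Restart.} The epoch ends when the speed reaches $s$ or after $K$ steps. We call it \emph{fast} if $\nm{v_{t+1}}=s$ and \emph{slow} otherwise.
\end{itemize}

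\subsection{Discussion}

\paragraph{Sampling noise.} Energy is nearly conserved, so a fast epoch lowers $f$. In a slow epoch the gradients nearly cancel, so $\bar x_m$ is nearly stationary. Both statements survive a variance of order $K\epsilon^2$ in each $g_k$, up to logarithms. An entire epoch therefore needs only as many samples as one accurate estimate, which is why acceleration and variance reduction are compatible here.

\paragraph{Data heterogeneity.} Local gradients enter only through the relative error in \eqref{eq:fcc}. Their size therefore affects only $p$, and only logarithmically. Clients keep no state between calls.

\section{Performance Guarantees}

All proofs are in the appendix.

\begin{defi}
A point $x$ is an $\epsilon$-FOSP if $\nm{\nabla f(x)}\le\epsilon$. It is an $\epsilon$-SOSP if, in addition, $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.
\end{defi}

Define
\[
M_\epsilon=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad K_\epsilon=\frac{\sqrt L}{(\rho\epsilon)^{1/4}},\qquad N_\epsilon=M_\epsilon K_\epsilon=\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}.
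\]
We assume that $\epsilon$ is small enough that $M_\epsilon,K_\epsilon\ge1$. Let $\alpha=10^{-3}$ and $\gamma=\frac12\sqrt{\rho\epsilon}$. Given $\iota\ge1$, set
\begin{equation}\label{eq:par}
\begin{gathered}
K=2\Big\lceil\iota\sqrt{L/\gamma}\Big\rceil,\quad \eta=\frac{\iota^2}{\gamma K^2},\quad R=\frac{\alpha\gamma}{\rho\iota^2},\quad s=\frac RK,\quad a=\frac{\alpha\epsilon}{4\iota^4},\quad M=\Big\lceil\frac{\Delta}{\alpha Ra}\Big\rceil,\\
q=\Big\lceil\frac\sigma{\tilde LR}\Big\rceil,\quad b_0=\Big\lceil\frac{\sigma^2}{n\alpha^2a^2}\Big\rceil,\quad b_1=\Big\lceil\frac{q\tilde L^2R^2}{n\alpha^2a^2}\Big\rceil,\quad b_2=\Big\lceil\frac{\tilde L^2R^2}{nK\alpha^2a^2}\Big\rceil,\\
\Gamma=\sqrt\Phi+\sigma+M\tilde LR,\qquad p=\Big\lceil\frac2\mu\Big(\iota+\log\Big(1+\frac\Gamma{\alpha a}\Big)\Big)\Big\rceil.
\end{gathered}
\end{equation}

\paragraph{First-order convergence guarantee.} With $\iota=1$, the next result has no dependence on the dimension.

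\begin{theorem}[Convergence to $\epsilon$-FOSP]\label{thm:fosp}
Under Assumptions~\ref{ass:f} and~\ref{ass:o}, for any $\iota\ge1$, Algorithm~\ref{alg} outputs an $\epsilon$-FOSP with probability at least $1-28\alpha$.
\end{theorem}

\paragraph{Second-order convergence guarantee.} A logarithmic value of $\iota$ also excludes saddle points.

\begin{theorem}[Convergence to $\epsilon$-SOSP]\label{thm:sosp}
Under Assumptions~\ref{ass:f} and~\ref{ass:o}, with $\iota=4\log(32\sqrt d/\alpha^2)$, Algorithm~\ref{alg} outputs an $\epsilon$-SOSP with probability at least $3/4$. Consequently, with probability at least $1-\delta$, at least half of the outputs of $\lceil8\log(1/\delta)\rceil$ independent runs are $\epsilon$-SOSPs.
\end{theorem}

\begin{coro}[Complexity]\label{cor:cost}
One run takes $O(\iota^7pN_\epsilon)=\tilde O(N_\epsilon/\mu)$ rounds, and each client makes
\[
O\Big(\frac{\iota^{12}}n\Big[\frac{\Delta\sigma\tilde L}{\epsilon^3}+\frac{\Delta\tilde L^2}{\sqrt\rho\,\epsilon^{5/2}}+\frac{\sigma^2}{\epsilon^2}\Big]+\iota^7N_\epsilon\Big)=\tilde O\Big(\frac1{n\epsilon^3}+\frac1{\epsilon^{7/4}}\Big)
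\]
queries. If each sample can be evaluated only once, a variant satisfies both theorems with the same round bound and $\tilde O(n^{-1}\epsilon^{-7/2}+\epsilon^{-7/4})$ queries per client.
\end{coro}

Both versions improve on the second-order bound of Power-EF in both resources. The leading term $1/(n\epsilon^3)$ is optimal. Indeed, \citet[Theorem 4.2]{reuse} show that, for fixed parameters and in high dimension, any randomized algorithm that finds an $\epsilon$-SOSP with probability $2/3$ needs $\tilde\Omega(\epsilon^{-3})$ queries. Their instances have bounded noise and sample-wise Lipschitz gradients and Hessians, so they satisfy our assumptions. It suffices to give one such instance to all $n$ clients.

\paragraph{Communication lower bound.} The next theorem shows that the communication is also optimal.

\begin{theorem}[Lower bound in bits]\label{thm:lb}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $M_\epsilon\ge C$, $K_\epsilon\ge C\log(2+N_\epsilon)$ and $d\ge N_\epsilon^C$. Consider a finite-bit algorithm that makes at most $2^{\sqrt d}$ queries per client. Suppose that it outputs an $\epsilon$-FOSP with probability at least $1/2$ on every instance with exact gradients that satisfies Assumptions~\ref{ass:f} and~\ref{ass:o} with $\tilde L=\sqrt nL$ and $\Phi=Cn\epsilon^2$. Then, in the worst case, some client uploads at least
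\[
\frac{c\,d\,N_\epsilon}{\log N_\epsilon}=\frac{c\,d\,\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}\log N_\epsilon}\quad\text{bits}.
\]
\end{theorem}

For fixed $\Delta,L,\rho$, the conditions on $M_\epsilon$ and $K_\epsilon$ hold for all small $\epsilon$. The factor $\sqrt n$ appears because two clients hold the whole hard instance. Our communication upper bounds depend on $\tilde L$ and $\Phi$ only logarithmically, so the two sides match.

\begin{coro}[Communication complexity]\label{cor:bits}
Under Assumptions~\ref{ass:f} and~\ref{ass:o}, a finite-bit version of \ALG{} finds an $\epsilon$-SOSP with probability at least $3/4$, using $\tilde O(dN_\epsilon)$ bits per client and the query count of Corollary~\ref{cor:cost}. In the setting of Theorem~\ref{thm:lb}, this number of bits is optimal up to logarithmic factors. In that setting, any method whose messages have $\tilde O(\mu d)$ bits, such as Top-$k$ with $k=\mu d$ and $\tilde O(1)$-bit entries, needs $\tilde\Omega(N_\epsilon/\mu)$ rounds.
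\end{coro}

\section{Conclusion}

On heterogeneous data in high dimension, second-order stationarity costs $\tilde\Theta(d\epsilon^{-7/4})$ uploaded bits per client, the same order as first-order stationarity. This cost is compatible with a near-optimal number of stochastic gradients. Our results are theoretical: we ran no experiments and did not optimize constants or logarithms. We leave open the bit complexity when $n$ is large and $\tilde L=O(L)$, where averaging independent compression errors may help.

\appendix

\section{Technical Preparation}

\subsection{Estimation errors}

The parameters in \eqref{eq:par} satisfy
\begin{equation}\label{eq:id}
\eta L\le\tfrac14,\qquad \eta K^2=R/a,\qquad s^2/\eta=Ra,\qquad\rho R^2=\alpha a,\qquad(1-\mu)^{p/2}\Gamma\le\alpha a\ee^{-\iota}.
\end{equation}
In epoch $m$, the points $y_k$, $\bar x_m$ and $x_{m+1}$ all lie within distance $R$ of $x_m$. We write $\E_k$ for the expectation conditional on everything before inner step $k$. Whether step $k$ is executed is known at that time.

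\begin{lem}\label{lem:err}
In every epoch, $g_k=\nabla f(y_k)+\beta+\zeta_k+e_k$ for $k\le t$, where $\beta$ is determined before step $0$ and
\begin{equation}\label{eq:err}
\nm\beta_{L^2}\le4\alpha a,\qquad\E_k\zeta_k=0,\qquad\E_k\nm{\zeta_k}^2\le K\alpha^2a^2,\qquad\E_k\nm{e_k}^2\le\alpha^2a^2\ee^{-2\iota}.
\end{equation}
\end{lem}
\begin{proof}
Split the error of a call into a sampling error $\zeta$, which is the error without compression, and a compression error $e$. Condition on the past. Then $\E\zeta=0$. Independence of the samples bounds $\zeta$, while \eqref{eq:fcc} and convexity of $\nm\cdot^2$ bound $e$:
\begin{align*}
\Grad(x;b):&\quad\E\nm\zeta^2\le\frac{\sigma^2}{nb},&&\E\nm e^2\le(1-\mu)^p\big(\sqrt\Phi+\sigma+\tilde L\nm{x-x_0}\big)^2,\\
\Diff(x,x';b):&\quad\E\nm\zeta^2\le\frac{\tilde L^2\nm{x-x'}^2}{nb},&&\E\nm e^2\le(1-\mu)^p\tilde L^2\nm{x-x'}^2.
\end{align*}
The second line gives the claims about $\zeta_k$ and $e_k$. The anchor $h_m$ is the sum of one $\Grad$ call, made at some epoch $m_0$, and $m-m_0<q$ calls to $\Diff$. Their sampling errors are orthogonal in $L^2$, with total second moment at most $2\alpha^2a^2$. Since $\nm{x_{m_0}-x_0}\le m_0R$, their compression errors have total $L^2$ norm at most $(1-\mu)^{p/2}\Gamma\le\alpha a$. Hence $\beta=h_m-\nabla f(x_m)+\xi$ has $L^2$ norm at most $(\sqrt2+2)\alpha a$.
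\end{proof}

We set $\zeta_k=e_k=0$ for $k>t$.

\subsection{Random orthogonal matrices}

This subsection is used only in Appendix~\ref{app:lb}. A Haar law on the orthogonal $D\times D$ matrices is \emph{pinned on} a subspace $S$ if it is conditioned on the restriction of the matrix to $S$. Under this law, the matrix $B$ acts as a uniformly random isometry from $S^\perp$ to $(BS)^\perp$. We use the Donsker--Varadhan inequality $\E_{\nu'}X\le\KL(\nu'\|\nu)+\log\E_\nu\ee^X$. Inside $\KL$, a random variable stands for its law.

\begin{lem}\label{lem:haar}
(a) If $\nu$ is pinned on $S$ and $\dim S\le D/2$, then every random orthogonal matrix $B$ satisfies $\nm{(\E B)P_{S^\perp}}_F^2\le16\,\KL(B\|\nu)/D$.

(b) Let $\nu$ be uniform on the unit sphere of a subspace of dimension $D'\ge D/2$, and let $P$ be a projector of rank at most $r$. Then every random vector $w$ on that sphere satisfies $\E\nm{Pw}^2\le8(\KL(w\|\nu)+r)/D$.
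\end{lem}
\begin{proof}
(a) Let $Z=ZP_{S^\perp}$ and $D'=D-\dim S$. By a singular value decomposition, $\ip{B,Z}$ is distributed under $\nu$ as $\sum_i\sigma_iO_{ii}$, where $O$ is Haar of size $D'$ and $\sum_i\sigma_i^2\le\nm Z_F^2$. Split the indices into two sets of size at most $\lceil D'/2\rceil$. Within one set, each column is, given the earlier ones, uniform on the unit sphere of a subspace of dimension at least $D'/2$. The conditional expectation of $\ee^{\lambda O_{ii}}$ is therefore at most $\ee^{\lambda^2/D'}$. Cauchy--Schwarz over the two sets gives $\log\E_\nu\ee^{\ip{B,Z}}\le4\nm Z_F^2/D$. Now apply Donsker--Varadhan with $Z=\frac D8(\E B)P_{S^\perp}$.

(b) Let $g$ be a standard Gaussian vector in the subspace. Its length and direction are independent, so Jensen's inequality gives $\E_\nu\ee^{D'\nm{Pw}^2/4}\le\E\ee^{\nm{Pg}^2/4}\le2^{r/2}$. Apply Donsker--Varadhan again.
\end{proof}

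\begin{lem}\label{lem:orbit}
Let $U$ be Haar pinned on $S$, and let $v$ be an independent uniform unit vector. Let $\Pi_j$ project onto $S+\mathrm{span}(v,\dots,U^{j-1}v)$. Then $\E\nm{\Pi_jU^jv}^2\le2(j+1)(j+\dim S)/D$.
\end{lem}
\begin{proof}
We may assume $j+\dim S\le D/2$, since the bound is trivial otherwise. We have $\E\nm{\Pi_0v}^2=\dim S/D$. For $i<j$, condition on $v,\dots,U^iv$. This determines $\Pi_{i+1}$ and pins $U$ on the range of $\Pi_i$. Write
\[
U^{i+1}v=U\Pi_iU^iv+U(I-\Pi_i)U^iv.
\]
The first term is determined. The second is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $D/2$. Hence $\E\nm{\Pi_{i+1}U^{i+1}v}^2\le\E\nm{\Pi_iU^iv}^2+2(j+\dim S)/D$. Sum over $i$.
\end{proof}

\section{Proof of First-order Convergence}

We first show that few epochs are fast (Lemma~\ref{lem:desc}), and then that a slow epoch produces a small gradient.

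\subsection{Descent in fast epochs}

\begin{lem}[Energy inequality]\label{lem:energy}
Every epoch satisfies
\[
f(x_{m+1})-f(x_m)\le-\frac3{8\eta}\nm{v_{t+1}}^2+\alpha Ra-\frac12\sum_{k=0}^t\ip{\beta+\zeta_k+e_k,\,v_k+v_{k+1}}.
\]
\end{lem}
\begin{proof}
The trapezoidal rule and the Lipschitz Hessian give, for $k<t$,
\[
f(y_{k+1})-f(y_k)\le\tfrac12\ip{\nabla f(y_k)+\nabla f(y_{k+1}),v_{k+1}}+\tfrac\rho{12}s^3.
\]
Smoothness gives $f(x_{m+1})-f(y_t)\le\frac12\ip{\nabla f(y_t),v_{t+1}}+\frac L8\nm{v_{t+1}}^2$. Add these inequalities, and use $v_0=0$ and $K\rho s^3\le\rho R^3=\alpha Ra$:
\begin{equation}\label{eq:trap}
f(x_{m+1})-f(x_m)\le\frac12\sum_{k=0}^t\ip{\nabla f(y_k),v_k+v_{k+1}}+\frac L8\nm{v_{t+1}}^2+\alpha Ra.
\end{equation}
By the definition of clipping, $v_k-\eta g_k=(1+\lambda)v_{k+1}$ for some $\lambda\ge0$, with $\lambda>0$ only if $\nm{v_{k+1}}=s\ge\nm{v_k}$. Therefore
\[
\eta\ip{g_k,v_k+v_{k+1}}=\nm{v_k}^2-\nm{v_{k+1}}^2-\lambda\ip{v_{k+1},v_k+v_{k+1}}\le\nm{v_k}^2-\nm{v_{k+1}}^2.
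\]
Substitute $\nabla f(y_k)=g_k-\beta-\zeta_k-e_k$ into \eqref{eq:trap}, telescope, and use $L\le1/\eta$.
\end{proof}

\begin{lem}[Descent lemma]\label{lem:desc}
$\frac1M\sum_{m<M}\Pr(\text{epoch $m$ is fast})\le22\alpha$.
\end{lem}
\begin{proof}
Take expectations in Lemma~\ref{lem:energy}. Since $\nm{v_k+v_{k+1}}\le2s$, the terms with $\beta$ and $e_k$ contribute at most $Ks\cdot5\alpha a=5\alpha Ra$.

For the terms with $\zeta_k$, put $\tilde v_{k+1}=\clip_s(v_k-\eta\nabla f(y_k)-\eta\beta)$. This vector is determined before step $k$, so $\ip{\zeta_k,v_k+\tilde v_{k+1}}$ has mean zero. Clipping is nonexpansive, so $\nm{v_{k+1}-\tilde v_{k+1}}\le\eta(\nm{\zeta_k}+\nm{e_k})$. By \eqref{eq:err}, these terms contribute at most $\eta K^2\alpha^2a^2=\alpha^2Ra$.

In a fast epoch, $\nm{v_{t+1}}^2/\eta=Ra$. Hence
\[
\E[f(x_{m+1})-f(x_m)]\le Ra\big(7\alpha-\tfrac38\Pr(\text{epoch $m$ is fast})\big).
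\]
Sum over $m$ and use $\Delta\le\alpha MRa$. The average probability is at most $\frac83\cdot8\alpha\le22\alpha$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:fosp}]
In a slow epoch, $t=K-1$ and no clipping occurs. Thus $\nm{\frac1K\sum_kg_k}=\nm{v_K}/(\eta K)\le a$. Expand each $\nabla f(y_k)$ about $\bar x_m$. The linear terms cancel, so
\[
\Big\|\nabla f(\bar x_m)-\frac1K\sum_{k<K}\nabla f(y_k)\Big\|\le\frac\rho{2K}\sum_{k<K}\nm{y_k-\bar x_m}^2\le\frac{\rho R^2}2\le a.
\]
By \eqref{eq:err} and orthogonality of the $\zeta_k$, the vector $\beta+\frac1K\sum_{k<K}(\zeta_k+e_k)$ has $L^2$ norm at most $6\alpha a$. Its norm therefore exceeds $a$ with probability at most $6\alpha$. Outside this event, a slow epoch has $\nm{\nabla f(\bar x_m)}\le3a\le\epsilon$. By Lemma~\ref{lem:desc}, the output fails with probability at most $22\alpha+6\alpha$.
\end{proof}

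\section{Proof of Second-order Convergence}

We show that an epoch started at a point of negative curvature is fast with constant probability. Lemma~\ref{lem:desc} then implies that such starting points are rare.

\subsection{Escaping saddle points}

\begin{lem}\label{lem:esc}
Let $\iota$ be as in Theorem~\ref{thm:sosp}, and condition on the history up to and including $h_m$. If $H=\nabla^2f(x_m)$ has smallest eigenvalue $-\gamma'\le-\gamma$, then epoch $m$ is fast with probability at least $1/4$.
\end{lem}
\begin{proof}
\textbf{Step 1: Coupling.} Let $u$ be a unit eigenvector for $-\gamma'$, and let $\hat\xi=2\ip{\xi,u}$. Run a second copy of the epoch, marked by primes, with perturbation $\xi'=\xi-\hat\xi u$, the same samples, and independent compressor randomness. The two copies have the same law. With probability at least $1-\alpha$,
\begin{equation}\label{eq:xi}
|\hat\xi|>\alpha^2a/\sqrt d.
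\end{equation}
Condition on such a $\xi$. If both copies execute step $k$, let $\phi_k=g_k-g_k'-\hat\xi u-H(y_k-y_k')$. Otherwise let $\phi_k=0$. Define $w_{-1}=w_0=0$ and
\[
w_{k+1}=(2I-\eta H)w_k-w_{k-1}-\eta(\hat\xi u+\phi_k).
\]
If both copies execute step $k$, neither has clipped earlier, so $w_k=y_k-y_k'$. If both copies are slow, then also $w_K=y_K-y_K'$, and hence $\nm{w_K}\le2R$.

Write $\phi_k=\delta_k+\hat\zeta_k+\hat e_k$. The three terms are the Taylor remainder, the difference of the sampling errors and the difference of the compression errors, all set to zero once a copy has stopped. Because the samples are shared, the evaluations at $x_m$ cancel in $\hat\zeta_k$. Thus $\E_k\hat\zeta_k=0$ and
\begin{equation}\label{eq:three}
\nm{\delta_k}\le\rho R\nm{w_k},\qquad\E_k\nm{\hat\zeta_k}^2\le\frac{\tilde L^2\nm{w_k}^2}{nb_2}\le K\rho^2R^2\nm{w_k}^2,\qquad\nm{\hat e_k}_{L^2}\le2\alpha a\ee^{-\iota}\le\frac{|\hat\xi|}{16}.
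\end{equation}

\textbf{Step 2: Solving the recursion.} Let $S_0=0$, $S_1=I$ and $S_{j+1}=(2I-\eta H)S_j-S_{j-1}$. Then
\[
w_k=-\eta\sum_{j<k}S_{k-j}(\hat\xi u+\phi_j).
\]
On an eigenvector of $H$ with eigenvalue $\lambda$, the matrix $S_j$ acts as $\sin(j\vartheta)/\sin\vartheta$ if $2-\eta\lambda=2\cos\vartheta$, and as $\sinh(j\vartheta)/\sinh\vartheta$ if $2-\eta\lambda=2\cosh\vartheta$. The first expression is at most $j$ in absolute value. The second is at least $j$ and nondecreasing in $\vartheta\ge0$. Define $\theta>0$ by $2\cosh\theta=2+\eta\gamma'$, and put
\[
c_j=\frac{\sinh(j\theta)}{\sinh\theta},\qquad Q_k=\eta\sum_{j=1}^kc_j.
\]
Then $\nm{S_j}=c_j$ and $S_ju=c_ju$. Since $2\sinh(\theta/2)=\sqrt{\eta\gamma'}\in[\iota/K,1/2]$, we have $\sinh\theta\ge1/K$ and $\theta\ge\iota/(2K)$. Also $c_{j+1}\ge\ee^\theta c_j$, so $Q_{k+1}\ge\ee^\theta Q_k$. Together with $j\le c_j\le K\ee^{j\theta}/2$, this gives
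\begin{equation}\label{eq:grow}
c_{k-j}Q_j\le\frac K2Q_k\quad(j<k),\qquad Q_K\ge\ee^{K\theta/2}Q_{K/2}\ge\ee^{\iota/4}\frac{\eta K^2}8=\frac{4\sqrt d\,R}{\alpha^2a}.
\end{equation}

\textbf{Step 3: The perturbation dominates.} We prove by induction on $k\le K$ that
\begin{equation}\label{eq:ind}
\nm{w_k+\hat\xi Q_ku}_{L^2}\le|\hat\xi|Q_k/8.
\end{equation}
This is trivial for $k=0$. If it holds for all $j<k$, then $\nm{w_j}_{L^2}\le2|\hat\xi|Q_j$, and \eqref{eq:grow} gives $c_{k-j}\nm{w_j}_{L^2}\le K|\hat\xi|Q_k$. By \eqref{eq:three} and the triangle inequality, the $\delta_j$ contribute at most $\eta K^2\rho R|\hat\xi|Q_k=\alpha|\hat\xi|Q_k$ to the left side of \eqref{eq:ind}. The terms $S_{k-j}\hat\zeta_j$ are orthogonal in $L^2$, so the $\hat\zeta_j$ contribute at most the same amount. The $\hat e_j$ contribute at most $|\hat\xi|Q_k/16$. Since $2\alpha+\frac1{16}\le\frac18$, the induction is complete.

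\textbf{Step 4: Conclusion.} By \eqref{eq:ind} and Chebyshev's inequality, $\nm{w_K}\ge|\hat\xi|Q_K/2$ with probability at least $15/16$. By \eqref{eq:xi} and \eqref{eq:grow}, this exceeds $2R$, so at least one copy is fast. Removing the conditioning on $\xi$, each copy is fast with probability at least $\frac12(\frac{15}{16}-\alpha)\ge\frac14$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:sosp}]
By Lemmas~\ref{lem:esc} and~\ref{lem:desc}, the selected epoch has $\lambda_{\min}(\nabla^2f(x_m))\le-\gamma$ with probability at most $88\alpha$. Otherwise, $\lambda_{\min}(\nabla^2f(\bar x_m))\ge-\gamma-\rho R\ge-\sqrt{\rho\epsilon}$. With Theorem~\ref{thm:fosp}, the failure probability is at most $116\alpha<1/4$. The claim about independent runs follows from Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
We have $M=O(\iota^6M_\epsilon)$, $K=O(\iota K_\epsilon)$ and $MR=O(\Delta/a)$. There are at most $M(K+1)$ calls, of $p$ rounds each. The number of queries per client is at most
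\[
\lceil M/q\rceil b_0+2Mb_1+2MKb_2=O\Big(MK+\frac{\sigma^2+M\sigma\tilde LR+M\tilde L^2R^2}{na^2}\Big).
\]
Substituting $R$ and $a$ gives the stated bound.

For the variant, omit $h_m$ and use $g_k=\xi+\Grad(y_k;b)$ with $b=\lceil(\sigma^2+\tilde L^2R^2)/(nK\alpha^2a^2)\rceil$. Then \eqref{eq:err} holds with $\beta=\xi$, and \eqref{eq:three} holds because $b\ge b_2$. No other property of $g_k$ was used. Each client makes at most $MKb=\tilde O(n^{-1}\epsilon^{-7/2}+\epsilon^{-7/4})$ queries.
\end{proof}

\section{Proof of the Communication Lower Bound}\label{app:lb}

Two clients, Alice and Bob, hold random orthogonal matrices $A$ and $B$. The hard function has $M$ stages, and a stationary point must complete all of them (Lemma~\ref{lem:hard}). Completing a stage requires a vector correlated with the image of a known vector under about $K$ applications of $BA$. We show that this costs $\tilde\Omega(dK)$ bits, regardless of what was sent in earlier stages (Proposition~\ref{prop:chase}). The main tool is Lemma~\ref{lem:key}.

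The symbols of Algorithm~\ref{alg} are reassigned in this appendix. Let $D=\lfloor d/2\rfloor$. Let $M,K$ be integers larger than a sufficiently large absolute constant, and put
\[
\Lambda=(MK)^{-6},\qquad J=\lceil\log_2(1/\Lambda)\rceil,\qquad\ell=\lfloor D/2400\rfloor,\qquad T=\ell\lfloor K/J\rfloor.
\]
We assume $K\ge J$ and $D\ge(MK)^{40}$. In particular, each quantity below that is $O(MKD^{-1/4})$ is at most $\Lambda$.

\subsection{The hard instance}

Let $A,B$ be Haar orthogonal $D\times D$ matrices and let $v_1,\dots,v_M$ be uniform unit vectors, all independent. Put $U=BA$ and
\[
a_m=\frac1{\sqrt K}\sum_{j=0}^{K-1}U^{-j}v_m,\qquad b_m=\frac1{\sqrt K}\sum_{j=K+1}^{2K}U^jv_m.
\]
Fix three smooth functions on $\R$, each with compactly supported derivative:
\begin{itemize}
\item $\phi$ is nonnegative and nondecreasing, with $\phi'=1$ on $[-1,1]$;
\item $\psi$ is nondecreasing, equals $0$ on $(-\infty,2^{-10}]$, and equals $1$ on $[2^{-9},\infty)$;
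\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[4,\infty)$.
\end{itemize}
For $y,z\in\R^D$ and $\kappa=K(K-1)$, define
\begin{gather*}
\Psi_k(y)=\chi\Big(\frac{\nm y^2}{M^2}\Big)\sum_{m=1}^k\psi(\ip{b_{m-1},y})\,\phi(\ip{a_m,y}),\\
F_A(y,z)=\tfrac12\nm y^2+\kappa\nm{z-Ay}^2-\Psi_M(y),\qquad F_B(y,z)=\kappa\nm{y-Bz}^2,\qquad F=F_A+F_B.
\end{gather*}
We call $\psi(\ip{b_{m-1},y})$ the \emph{gate} of stage $m$. The gate of stage $1$ is defined to be $1$. If $d$ is odd, the functions ignore the last coordinate.

\begin{lem}\label{lem:hard}
There are an absolute constant $\delta>0$ and an event $\mathcal E$ of probability at least $0.9$ on which the following hold.

(a) $F_A$ and $F_B$ have $O(K^2)$-Lipschitz gradients and $O(1)$-Lipschitz Hessians. Their gradients at $0$ have norm $O(1)$, and $F(0)-\inf F=O(M)$.

(b) If $\nm{\nabla F(y,z)}\le\delta$, then $\nm y<M$ and $\ip{b_M,y}\ge2^{-9}$.
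\end{lem}
\begin{proof}
With $\vartheta=1-1/K$, we have $I+\kappa(2I-U-U^\top)=K^2(I-\vartheta U)(I-\vartheta U^\top)$. The inverse of this matrix is
\[
G=\sum_{j\in\mathbb Z}g_jU^j,\qquad g_j=\frac{\vartheta^{|j|}}{2K-1}.
\]
Here $\sum_jg_j=1$ and $\sum_j|j|g_j=O(K)$. Moreover, $\frac1{128K}\le g_j\le\frac1K$ for $|j|\le3K$.

Let $V$ be the matrix with columns $a_1,b_1,\dots,a_M,b_M$. The \emph{ideal} values of $V^\top V$ and $V^\top GV$ are those obtained by treating all the vectors $U^jv_m$ as orthonormal. The ideal $V^\top V$ is $I$. The ideal entries of $V^\top GV$ vanish between different stages and lie in $[1/128,1]$ within a stage. Let $\mathcal E$ be the event that all entries of both matrices are within $\delta/M$ of their ideal values.

Lemma~\ref{lem:orbit} gives $\E|\ip{v_m,U^jv_m}|\le2|j|/\sqrt D$ for $j\ne0$. Independence gives $\E|\ip{v_m,U^jv_{m'}}|\le1/\sqrt D$ for $m\ne m'$. Each entry therefore deviates by $O(K^2/\sqrt D)$ in expectation, and $\Pr(\mathcal E^c)=O(M^3K^2/(\delta\sqrt D))\le0.1$. From now on assume $\mathcal E$, so that $\nm V\le2$.

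(a) The sum in $\Psi_M$ is a function of $V^\top y$ whose terms use disjoint sets of at most two coordinates. Its value is thus $O(M)$, its gradient is $O(\sqrt M)$, and its second and third derivatives have operator norm $O(1)$. The $j$th derivative of the cutoff factor is $O(M^{-j})$ for $j\le3$, so $\Psi_M$ obeys the same four bounds. Also $\nabla\Psi_M(0)=a_1$. The remaining terms are nonnegative quadratic forms with Hessians of norm $O(K^2)$.

(b) Direct computation gives
\[
\nabla_yF+\tfrac12(A^\top+B)\nabla_zF=G^{-1}y-\nabla\Psi_M(y).
\]
Since $\nm G\le1$, we get $\nm{y-G\nabla\Psi_M(y)}\le2\delta$. Hence $\nm y=O(\sqrt M)<M$, and the cutoff equals $1$ near $y$. It follows that $\nabla\Psi_M(y)=\sum_m(p_ma_m+p_m'b_m)$, where all coefficients are nonnegative and $O(1)$, and $p_m$ is the gate of stage $m$ times $\phi'(\ip{a_m,y})$. On $\mathcal E$,
\[
|\ip{a_m,y}|\le p_m+p_m'+O(\delta),\qquad\ip{b_m,y}\ge\frac{p_m+p_m'}{128}-O(\delta).
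\]
Choose $\delta$ so that both error terms are at most $2^{-9}$. Suppose that the gate of stage $m$ equals $1$. If $|\ip{a_m,y}|\le1$, then $p_m=1$. Otherwise, the first inequality gives $p_m+p_m'\ge1/2$. In both cases $\ip{b_m,y}\ge2^{-9}$, so the next gate equals $1$. Induction on $m$ finishes the proof.
\end{proof}

\subsection{One multiplication}

The next lemma bounds how well $Bu$ can be predicted when Alice holds $u$ and Bob holds $B$. Old information about $B$ is discounted by how predictable $u$ was at the start. New communication is discounted by how predictable $u$ is at the end. The proof combines Maurey's sampling argument with the idea of spreading advice over many independent instances, as in time-space tradeoffs \citep{chung}.

\begin{lem}\label{lem:key}
Let $A$ and $B$ be independent random orthogonal matrices with arbitrary laws. Suppose $\KL(B\|\nu)\le\KK$, where $\nu$ is pinned on $S$ and $\dim S\le D/2$. Let $u=u(A)\in S^\perp$ satisfy $\nm u\le1$ and $\nm{\E uu^\top}\le\tau$, where $0<\tau\le1$.

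Let $\pi$ be the $\ell'$-bit transcript of a deterministic protocol between the holders of $A$ and $B$, and put $\lambda_\pi=\nm{\E[uu^\top\mid\pi]}$. Let $Y=Y(A,\pi)$ be a list of at most $2^h$ vectors in the unit ball, including $0$, where $h\ge1$ is an integer. Then
\[
\E\max_{y\in Y}\big(2\ip{y,Bu}-\nm y^2\big)\le\frac{1200}D\big(\tau\KK+\ell'\,\E\lambda_\pi+h\big).
\]
\end{lem}
\begin{proof}
Let $y=y(A,B)$ be the first maximizer in the list, and let $\beta=\E\ip{y,Bu}$. The left side is at most $2\beta$. Since $0\in Y$, we have $\E\nm y^2\le2\beta$.

We use two facts. First, the inputs that produce a given transcript form a rectangle. Hence the law of $A$ given $(\pi,B)$ equals its law given $\pi$. Second, Cauchy--Schwarz shows that any pair of random vectors satisfies
\begin{equation}\label{eq:cs}
\nm{\E yu^\top}_F^2\le\nm{\E uu^\top}\,\E\nm y^2.
\end{equation}

\textbf{Step 1: An unbiased estimate of $\E[yu^\top\mid B]$.} Given $B$, generate a matrix $X$ as follows. Draw $\pi$ from its law given $B$. With probability $1-\lambda_\pi$, discard it and set $X=0$. Otherwise, draw $k_\pi=\lceil1/\lambda_\pi\rceil$ independent samples $A_i$ from the law of $A$ given $\pi$, and set
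\[
X=\frac1{\lambda_\pi k_\pi}\sum_{i=1}^{k_\pi}y(A_i,B)\,u(A_i)^\top.
\]
If $\lambda_\pi=0$, then $u=0$ almost surely given $\pi$. Hence $\E[X\mid B]=\E[yu^\top\mid B]$. Applying \eqref{eq:cs} conditionally on $(B,\pi)$ gives, for $\lambda_\pi>0$,
\[
\E[\nm X_F^2\mid B,\pi]\le\frac1{\lambda_\pi}\Big(\lambda_\pi+\frac1{k_\pi}\Big)\E[\nm y^2\mid B,\pi]\le2\,\E[\nm y^2\mid B,\pi].
\]
Let $Z$ be the average of $N=\lceil1/\tau\rceil$ copies of $X$ that are independent given $B$. Then $Z=ZP_{S^\perp}$ and $\E\ip{B,Z}=\beta$. Since $u$ is independent of $B$, applying \eqref{eq:cs} conditionally on $B$ gives
\begin{equation}\label{eq:Z}
\E\nm Z_F^2\le\tau\,\E\nm y^2+\frac2N\E\nm y^2\le6\tau\beta.
\end{equation}

\textbf{Step 2: A short description of $Z$.} Draw the samples $A_i$ in advance, for every copy and every possible transcript. The resulting table $\mathcal R$ is independent of $B$. Given $\mathcal R$, the matrix $Z$ is determined by the following message $\mathsf m$. For each copy, one bit says whether it was discarded. If it was not, the message lists $\pi$ and the position of each $y(A_i,B)$ in $Y(A_i,\pi)$.

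This code is prefix-free. Since $\lambda_\pi k_\pi\le2$, its expected length is at most $N(1+\ell'\E\lambda_\pi+2h)$, which bounds the entropy of $\mathsf m$. Therefore
\[
\E\,\KL\big(\mathrm{law}(B\mid\mathcal R,\mathsf m)\,\|\,\nu\big)=\KL(B\|\nu)+I(B;\mathsf m\mid\mathcal R)\le\KK+N(\ell'\E\lambda_\pi+3h).
\]

\textbf{Step 3: Conclusion.} We have $\beta=\E\ip{\E[B\mid\mathcal R,\mathsf m]P_{S^\perp},Z}$. Cauchy--Schwarz, Lemma~\ref{lem:haar}(a) and \eqref{eq:Z} give
\[
\beta^2\le\frac{16}D\big(\KK+N(\ell'\E\lambda_\pi+3h)\big)\cdot6\tau\beta.
\]
As $N\tau\le2$, this yields $2\beta\le\frac{192}D(\tau\KK+2\ell'\E\lambda_\pi+6h)$.
\end{proof}

\subsection{Chasing a vector}

We return to the random instance and reveal information about it in steps. An \emph{exposure} is a finite sequence of steps, each of which reveals one of the following:
\begin{enumerate}
\item[(i)] a random vector that is independent of $A$, $B$ and the revealed data, taken jointly;
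\item[(ii)] $Au$ or $Bu$, for a vector $u$ determined by the revealed data;
\item[(iii)] one bit computed from the revealed data and one of the two matrices, the choice of matrix being determined by the revealed data.
\end{enumerate}
We identify an exposure with the $\sigma$-field $\G$ that it generates. No step involves both matrices, so $A$ and $B$ are independent given $\G$.

For $W\in\{A,B\}$, let $S_W$ be the span of the vectors $u$ for which $Wu$ was revealed in a step (ii). Let $\nu_W$ be the Haar law pinned on $S_W$ to the revealed values, and put
\[
\KK(\G)=\sum_{W\in\{A,B\}}\KL\big(\mathrm{law}(W\mid\G)\,\|\,\nu_W\big)\ge0.
\]
Initially $\KK=0$. By the chain rule for relative entropy, step (i) leaves $\E\KK$ unchanged, and step (iii) raises it by at most $\log2$. Step (ii) lowers it by the expected divergence of the conditional law of $Wu$ from the law of $Wu$ under $\nu_W$. Every exposure below contains at most $MT$ bits, so
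\begin{equation}\label{eq:budget}
\E\KK(\G)\le MKD.
\end{equation}
In all of them, $S_A$ and $S_B$ have dimension at most $\sqrt D$.

\begin{prop}\label{prop:chase}
Fix $m\le M$ and consider a deterministic protocol of the following form. Alice knows $A$, Bob knows $B$, and both know $a_k,b_k$ for $k<m$. They exchange $(m-1)T$ bits, are both given $a_m$, and exchange $T$ more bits. Alice then writes down a list $\mathcal Q$ of at most $2^{\sqrt d}+1$ unit vectors. Then
\[
\E\max_{q\in\mathcal Q}|\ip{q,b_m}|\le8K^{3/2}\sqrt\Lambda.
\]
\end{prop}
\begin{proof}
Let $W_j=A$ for even $j$ and $W_j=B$ for odd $j$. Define $(e_j)_{j\in\mathbb Z}$ by $e_0=v_m$ and $e_{j+1}=W_je_j$, so that $e_{2j}=U^jv_m$. Put $\tau=D^{-1/2}$ and $r=\lceil2\sqrt D\rceil$. For a random vector $w$, let $\mass(w\mid\G)$ be the maximum of $\E\nm{Pw}^2$ over $\G$-measurable projectors $P$ of rank at most $r$. Equivalently, it is the expected sum of the $r$ largest eigenvalues of $\E[ww^\top\mid\G]$.

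\textbf{Step 1: Revealing $a_m$ leaves $e_1$ unpredictable.} Define the exposure $\G_0$ as follows. For each $k<m$, reveal $U^{-K}v_k$ and its $6K$ successive images under $A,B,A,\dots$. These determine $a_k$ and $b_k$. Then reveal the first $(m-1)T$ bits. The vector $v_m$ is independent of $(A,B,\G_0)$.

Imagine continuing by revealing $e_0,e_1,e_2,\dots$. By \eqref{eq:budget}, the resulting drops in $\E\KK$ sum to at most $MKD$. Hence there is a deterministic integer $i\in[K,K+D^{1/4}]$ for which revealing $e_{2i+1}$ causes a drop of at most $MKD^{3/4}$.

The vector $e_{-2i}=U^{-i}v_m$ is also uniform and independent of $(A,B,\G_0)$. We may therefore shift all indices by $-2i$. Let $\G_1$ be $\G_0$ followed by $e_{-2i},\dots,e_0$. Then $\G_1$ determines $a_m$, and the conditional law of $e_1=Ae_0$ has expected divergence at most $MKD^{3/4}$ from its law under $\nu_A$.

At this point $S_A=S+\mathrm{span}(U^{-i}v_m,\dots,U^{-1}v_m)$, where $S=\mathrm{span}\{U^jv_k:k<m,\,-K\le j<2K\}$. Conditionally on the vectors $U^jv_k$ with $k<m$ and $-K\le j\le2K$, the matrix $U$ is Haar pinned on $S$. Lemma~\ref{lem:orbit}, with starting vector $U^{-i}v_m$, gives
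\[
\E\nm{P_{S_A}e_0}^2\le2(i+1)(i+3MK)/D=O(D^{-1/2}).
\]
Under $\nu_A$, the direction of $A(I-P_{S_A})e_0$ is uniform in $(AS_A)^\perp$. Applying Lemma~\ref{lem:haar}(b) to this direction gives
\begin{equation}\label{eq:start}
\mass(e_1\mid\G_1)\le2\E\nm{P_{S_A}e_0}^2+\frac{16(MKD^{3/4}+r)}D\le\Lambda.
\end{equation}

\textbf{Step 2: A corrected chain.} For $1\le j\le4K$, we construct increasing exposures $\G_j$ and vectors $w_j=W_{j-1}u_{j-1}$, where $u_{j-1}$ is $\G_j$-measurable and has norm at most $1$, such that
\begin{equation}\label{eq:inv}
\mass(w_j\mid\G_j)\le3\Lambda.
\end{equation}
For $j=1$, take $u_0=e_0$ and use \eqref{eq:start}.

Given $\G_j$ and $w_j$, let $P_j$ project onto the sum of $S_{W_j}$ and the eigenspaces of $\E[w_jw_j^\top\mid\G_j]$ with eigenvalues above $\tau$. Its rank is at most $\sqrt D+1/\tau\le r$. Put $u_j=(I-P_j)w_j$ and $w_{j+1}=W_ju_j$. Then
\begin{equation}\label{eq:u}
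u_j\perp S_{W_j},\qquad\nm{\E[u_ju_j^\top\mid\G_j]}\le\tau,\qquad\E\nm{u_j-w_j}^2\le3\Lambda.
\end{equation}
Let $\G_j'$ be $\G_j$ followed by revealing $w_j$, which is a step of type (ii). Divide the last $T$ bits of the protocol into blocks of $\ell$ bits. Let $\pi$ be the first block not yet revealed in $\G_j$, or the empty string if none remains.

Given $\G_j$, the vector $u_j$ is a function of $W_{j-1}$, and $\pi$ is the transcript of a deterministic protocol. By \eqref{eq:u}, Lemma~\ref{lem:key} applies conditionally on $\G_j$, with $W_{j-1},W_j$ in the roles of $A,B$. Let $P$ be any projector of rank at most $r$ determined by $(\G_j',\pi)$. Given $\G_j$, it is a function of $(W_{j-1},\pi)$. Take $Y$ to be a $(1/D)$-net of the unit ball in its range, with $0\in Y$. Then $h=O(r\log D)$, and
\[
\max_{y\in Y}\big(2\ip{y,w_{j+1}}-\nm y^2\big)=\nm{Pw_{j+1}}^2-\min_{y\in Y}\nm{y-Pw_{j+1}}^2\ge\nm{Pw_{j+1}}^2-D^{-2}.
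\]
Now average the bound of Lemma~\ref{lem:key} over $\G_j$. By \eqref{eq:budget}, the terms that do not involve $\lambda_\pi$ total $O((MK+\log D)/\sqrt D)\le\Lambda$. Since $P_j$ is $\G_j$-measurable, $\E\lambda_\pi\le\mass(w_j\mid\G_j,\pi)$. Also $1200\,\ell/D\le1/2$. Using the lemma once with the empty transcript and once with $\pi$, we obtain
\begin{equation}\label{eq:rec}
\mass(w_{j+1}\mid\G_j')\le\Lambda,\qquad\mass(w_{j+1}\mid\G_j',\pi)\le\Lambda+\tfrac12\mass(w_j\mid\G_j,\pi).
\end{equation}

If $j\notin\{J,2J,\dots,\lfloor K/J\rfloor J\}$, set $\G_{j+1}=\G_j'$. The first bound in \eqref{eq:rec} then gives \eqref{eq:inv} for $j+1$. Otherwise, let $\G_{j+1}$ be $\G_j'$ followed by $\pi$. In this case the same block $\pi$ was used at each of the indices $j-J+1,\dots,j$. Iterating the second bound in \eqref{eq:rec}, starting from the trivial bound $1$, gives $\mass(w_{j+1}\mid\G_{j+1})\le2\Lambda+2^{-J}\le3\Lambda$. This completes the construction.

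\textbf{Step 3: Alice's list.} We have $w_1=e_1$ and $w_{j+1}-e_{j+1}=W_j(u_j-e_j)$. By orthogonality of $W_j$ and \eqref{eq:u},
\[
\nm{w_j-e_j}_{L^2}\le4K\sqrt{3\Lambda}\qquad(1\le j\le4K).
\]
Let $j$ be odd with $2K<j<4K$. Then $\G_j$ contains the whole transcript, so $\mathcal Q$ is determined by $\G_j$ and $A=W_{j-1}$. Apply Lemma~\ref{lem:key} as before, with the empty transcript and $Y=\{kq/D:q\in\mathcal Q,\,k\in\mathbb Z,\,|k|\le D\}$. Here $h=O(\sqrt D)$, and the maximum in the lemma is at least $\max_q\ip{q,w_{j+1}}^2-D^{-2}$. This gives $\E\max_q\ip{q,w_{j+1}}^2\le\Lambda$, and hence
\[
\E\max_{q\in\mathcal Q}|\ip{q,e_{j+1}}|\le\sqrt\Lambda+4K\sqrt{3\Lambda}\le8K\sqrt\Lambda.
\]
Finally, $\sqrt K\,b_m$ is the sum of these $K$ vectors $e_{j+1}$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $x_0=0$, $\lambda=C_1\sqrt{\epsilon/\rho}$, $K=\lfloor c_1K_\epsilon\rfloor$ and $M=\lfloor c_1M_\epsilon\rfloor$. Define
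\[
f_1(x)=\frac{n\epsilon\lambda}\delta F_A(x/\lambda),\qquad f_2(x)=\frac{n\epsilon\lambda}\delta F_B(x/\lambda),\qquad f_i=0\quad(i\ge3).
\]
Then $f(x)=\frac{\epsilon\lambda}\delta F(x/\lambda)$, and $x$ is an $\epsilon$-FOSP exactly when $\nm{\nabla F(x/\lambda)}\le\delta$. By Lemma~\ref{lem:hard}(a), on $\mathcal E$ the Hessian of $f$ is $O(\epsilon/\lambda^2)$-Lipschitz, the gradients of $f_1/n$ and $f_2/n$ are $O(K^2\epsilon/\lambda)$-Lipschitz, and the initial gap is $O(M\epsilon\lambda)$. Choose $C_1$ large and then $c_1$ small, so that these three bounds are at most $\rho$, $L/2$ and $\Delta$. For $C$ large, the instance is then admissible on $\mathcal E$, and the standing conditions on $M,K,D$ hold.

Suppose that clients $1$ and $2$, Alice and Bob, together upload at most $MT$ bits on every admissible instance. Enforce this cap and the query cap on all executions by truncation, and pad their transcript to exactly $MT$ bits. Fix the random seed. The other clients have no input, so Alice and Bob can both simulate them. We work in the rescaled variables $(y,z)=x/\lambda$.

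A query belongs to \emph{slot} $k$ if it is made when the number of bits that Alice and Bob have sent lies in $[(k-1)T,kT)$. We count the output as one further query by Alice in slot $M$. In the \emph{scheduled run}, Alice's queries in slot $k$ are answered using $\Psi_k$ in place of $\Psi_M$. The function $\Psi_k$ depends only on $a_1,\dots,a_k$ and $b_1,\dots,b_{k-1}$. The first $m$ slots of the scheduled run therefore form a protocol as in Proposition~\ref{prop:chase}, where $\mathcal Q$ consists of the normalized nonzero $y$-parts of Alice's queries.

Let $\mathcal B$ be the event that, in the scheduled run, for some $m\le M$ Alice makes a query in a slot $k\le m$ with $\nm y\le2M$ and $\ip{b_m,y}>2^{-10}$. Proposition~\ref{prop:chase} and Markov's inequality give
\[
\Pr(\mathcal B)\le M\cdot2^{11}M\cdot8K^{3/2}\sqrt\Lambda\le0.1.
\]
Outside $\mathcal B$, each query of Alice in slot $k$ has either $\nm y>2M$ or $\ip{b_m,y}\le2^{-10}$ for all $m\ge k$. In both cases $\nabla\Psi_k(y)=\nabla\Psi_M(y)$. The scheduled run then coincides with the true run. By Lemma~\ref{lem:hard}(b), its output is not an $\epsilon$-FOSP on $\mathcal E\setminus\mathcal B$.

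Averaging over the seed, the probability that $\mathcal E$ holds and the algorithm succeeds is at most $0.1$. By hypothesis it is at least $0.9\cdot\frac12$, a contradiction. Hence, in the worst case, Alice or Bob uploads more than $MT/2=\Omega(dN_\epsilon/\log N_\epsilon)$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
We return to the notation of \eqref{eq:par}, with $\iota$ as in Theorem~\ref{thm:sosp}. Replace $\FCC_p$ by rounding every coordinate to the nearest multiple of $\alpha a\ee^{-\iota}/(M\sqrt d)$. Each call then has compression error at most $\alpha a\ee^{-\iota}/M$. An anchor is a sum of at most $M$ calls, so \eqref{eq:err} and \eqref{eq:three} remain valid. The failure probability is still at most $116\alpha$.

In each of the at most $2MK$ calls, the expected squared norms of the $n$ local vectors sum to at most $n\Gamma^2$. With probability at least $1-\alpha$, all these vectors therefore have norm at most $\Gamma\sqrt{2nMK/\alpha}$. Rounded coordinates in this range have a fixed-length code of $\tilde O(1)$ bits. A client whose vector is out of range sends zero. The resulting algorithm fails with probability at most $117\alpha<1/4$ and uploads $\tilde O(dMK)=\tilde O(dN_\epsilon)$ bits per client.

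Every $\epsilon$-SOSP is an $\epsilon$-FOSP, so Theorem~\ref{thm:lb} gives the matching lower bound. Dividing it by the message length gives the bound on rounds.
\end{proof}

\end{document}
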